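\documentclass[twoside,onecolumn,10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\epf}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Analytical formulas for the simultaneous ranks of\\[3pt] three matrix-valued functions $A_i+B_iXC_i$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} Tian calculated the extremal ranks of $A+BXC$ when the rank of $X$ is fixed. His formulas compare two ranks that depend on one variable matrix. We determine the ranks that three functions $A_i+B_iXC_i$ can take at the same $X$. Over every field with at least four elements, the rank triples are exactly the integer solutions of 25 explicit linear inequalities. As an application we obtain, over every field, a closed formula for the least sum of the rank distances from a matrix to three arbitrary matrices. For rational data a minimizer can be found in polynomial time. For four matrices both problems are NP-hard.}

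\section{Introduction}

A rank optimization problem with a rank constraint is a question about two ranks at once, and the objective and the constraint play symmetric roles in it. A basic example is the rank of $A+BXC$, where $X$ is a $p\times q$ matrix of rank $t$. Put
$$
G=[\,A,\ B\,],\qquad H=\begin{bmatrix}A\\ C\end{bmatrix},\qquad M=\begin{bmatrix}A&B\\ C&0\end{bmatrix}.
$$
For complex matrices, Tian \cite{Ti} extended the formulas for unconstrained $X$ (see \cite{DG,TC}) to
\begin{align}
\max_{r(X)=t}r(A+BXC)&=\min\{r(G),\ r(H),\ r(A)+t\},\label{tmax}\\
\min_{r(X)=t}r(A+BXC)&=\max\{r(G)+r(H)-r(M),\ r(G)+r(H)-r(A)+t-p-q,\ r(A)-t\}.\label{tmin}
\end{align}
It is natural to ask what happens when a second rank is fixed. For example, $X$ may be a solution of rank $t$ of a linear matrix equation, or an idempotent of rank $t$, or a matrix at given rank distances from two given matrices. Since $X$ is itself a function of the form $A+BXC$, these questions are all contained in the following one.

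\begin{problem}\label{P}
{\rm Let $A_i\in\F^{m_i\times n_i}$, $B_i\in\F^{m_i\times p}$ and $C_i\in\F^{q\times n_i}$ be matrices over a field $\F$, and let
\begin{equation}
\phi_i(X)=A_i+B_iXC_i,\qquad i=1,2,3.\label{phi}
\end{equation}
Determine the triples $(t_1,t_2,t_3)$ for which some $X\in\F^{p\times q}$ satisfies, respectively,
\begin{align}
r[\phi_i(X)]&\le t_i,\qquad i=1,2,3,\label{ple}\\
r[\phi_i(X)]&=t_i,\qquad i=1,2,3.\label{peq}
\end{align}}
\end{problem}

The case $\phi_i(X)=A_i-X$ has come up in two other subjects. In coding theory, Gadouleau and Yan \cite{GY} observed that the size of the intersection of three balls in the rank metric is not determined by the radii and the distances between the centres. In genome comparison, Pereira Zanetti, Biller and Meidanis \cite{ZBM} studied the \emph{rank median} problem of minimizing $\sum_i r(A_i-X)$, and gave a $4/3$-approximation algorithm. Exact polynomial algorithms were then found for real orthogonal $A_i$; see \cite{CZM,MC}. We know of no exact solution for arbitrary matrices. Rank minimization over a general affine space of matrices is NP-hard \cite{BFS}.

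We solve (\ref{ple}) over every field in Theorem \ref{Tle}. We solve (\ref{peq}) over every field with at least four elements in Theorem \ref{Teq}, and this restriction cannot be removed. One feature is absent from (\ref{tmax}) and (\ref{tmin}): besides ranks of block matrices, the answer involves the least rank in a matrix pencil. Theorem \ref{Tmed} gives the rank median of three arbitrary matrices. Theorem \ref{Thard} shows that, unless ${\rm P}={\rm NP}$, no efficiently computable answer exists for four functions, even of the form $A_i-X$.

All vector spaces below are finite-dimensional, and $r(\cdot)$ denotes rank. For subspaces $U_1,\dots,U_m$ and $J\subseteq\{1,\dots,m\}$ we write $U_J=\sum_{j\in J}U_j$. For a subspace $S$ and a tuple $u=(u_1,\dots,u_m)$ with span $\langle u\rangle$, put
$$
\nu_S(u)=m-\dim\big((\langle u\rangle+S)/S\big).
$$
If $u$ is linearly independent, then $\nu_S(u)=\dim(\langle u\rangle\cap S)$. We need three lemmas on choosing vectors from subspaces. The first is Rado's theorem in its defect form.

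\begin{lemma}[\cite{Ra,Pe}]\label{Lrado}
Over any field,
$$
\min_{u\in U_1\times\cdots\times U_m}\nu_S(u)=\max_J\big\{|J|-\dim\big((U_J+S)/S\big)\big\}.
$$
\end{lemma}

\begin{lemma}\label{Lchain}
Let $|\F|\ge4$, let four subspaces $S$ be given, and let $u^0\in U_1\times\cdots\times U_m$. There are $u^1,\dots,u^m$ in this product such that, for each of the four $S$, the differences $\nu_S(u^{j-1})-\nu_S(u^j)$ belong to $\{0,1\}$ and $\nu_S(u^m)$ is the minimum in Lemma {\rm\ref{Lrado}}.
\end{lemma}

\pf Let $\Xi_j$ be the set of tuples that agree with $u^0$ after position $j$, and let $\nu_S^j$ be the minimum of $\nu_S$ on $\Xi_j$. Changing one vector changes $\nu_S$ by at most one, so $\nu_S^j\le\nu_S^{j-1}\le\nu_S^j+1$. It remains to find one $u^j\in\Xi_j$ attaining all four minima.

For each $S$, choose a minor of order $m-\nu_S^j$ of the coordinate matrix of the tuple modulo $S$ that is nonzero somewhere on $\Xi_j$. It is linear or constant in each vector. Fix the $j$ free vectors in turn. The values of the next vector that make this minor vanish for all values of the remaining vectors form a proper subspace or the empty set. Since $|\F|\ge4$, a vector space is not a union of four proper subspaces. Hence all four minors can be kept nonzero. \epf

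The next lemma adds pairs of vectors to Rado's theorem. For $m=0$ and $F_1=I$ it is the theorem on anti-invariant subspaces of Barr\'{\i}a and Halmos \cite{BH} and Sourour \cite{So}. The choice of independent pairs from an arbitrary family is the subject of Lov\'asz's matroid matching theorem \cite{Lo}. For our family the obstructions can be listed, and we give a direct proof.

\begin{lemma}\label{Lpencil}
Let $\F$ be any field, let $U_1,\dots,U_m$ be subspaces of $Y$, let $F_1,F_2:R\to Y$ be linear, and let $e\ge0$. Put $E=F_1R+F_2R$, and $F_\lambda=\lambda_1F_1+\lambda_2F_2$ for $\lambda=(\lambda_1:\lambda_2)\in\PP^1(\F)$. There exist $u_j\in U_j$ and $w_1,\dots,w_e\in R$ such that
\begin{equation}
u_1,\dots,u_m,\ F_1w_1,\ F_2w_1,\ \dots,\ F_1w_e,\ F_2w_e\label{list}
\end{equation}
are linearly independent if and only if, for all $J$ and $\lambda$,
\begin{equation}
\dim U_J\ge|J|,\qquad \dim(U_J+F_\lambda R)\ge|J|+e,\qquad \dim(U_J+E)\ge|J|+2e.\label{hall}
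\end{equation}
In that case each $u_j$ can be taken from a prescribed spanning set of $U_j$, and each $w_l$ can be taken to be a member, or a sum of two members, of a prescribed basis of $R$.
\end{lemma}

\pf Necessity is clear. For sufficiency, first let $\F$ be infinite and use induction on $e$. The case $e=0$ is Lemma \ref{Lrado}. Let $e\ge1$, and suppose that (\ref{list}) is always dependent. For $\xi=(u_1,\dots,u_m,w_1,\dots,w_{e-1})$, let $S(\xi)$ be the span of the first $m+2e-2$ vectors in (\ref{list}). Let $\mathcal O$ be the set of $\xi$ with
$$
\dim S(\xi)=m+2e-2,\qquad \dim(S(\xi)+E)\ge m+2e .
$$
The first condition can be met by induction. The second can be met by Lemma \ref{Lrado}, since $S(\xi)+E=\langle u\rangle+E$. Both are Zariski open, so $\mathcal O$ is nonempty and open.

(I) \emph{For each $\xi\in\mathcal O$ there is a unique $\lambda=\lambda(\xi)$ with $F_\lambda R\subseteq S(\xi)$.} Work modulo $S(\xi)$. Then $F_1w$ and $F_2w$ are dependent for every $w$, while $\dim E\ge2$. If both maps had rank at most one, their ranges would be distinct lines, and a $w$ outside both kernels would give an independent pair. So, say, $F_1$ has rank at least two. Write $F_2w=c(w)F_1w$ when $F_1w\ne0$. If $F_1w$ and $F_1w'$ are independent, consideration of $w+w'$ gives $c(w)=c(w')$. Hence $c$ is constant and $F_2=cF_1$. Uniqueness holds because two distinct parameters would give $E\subseteq S(\xi)$.

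(II) \emph{The parameter $\lambda(\xi)$ is constant.} Let $\xi,\xi'\in\mathcal O$ differ in one component, with spans $S,S'$ and parameters $\lambda\ne\lambda'$. Then $E=F_\lambda R+F_{\lambda'}R\subseteq S+S'$. If the component is some $u_j$, then $\dim(S+S')\le m+2e-1$, a contradiction. If it is $w_l$, work modulo the span of the $m+2e-4$ common vectors. Now $S$ and $S'$ have dimension two, and $E$ has dimension at least four. Thus $F_\lambda R=S$, $F_{\lambda'}R=S'$ and $S\cap S'=0$. But $F_{\lambda'}w_l$ is a nonzero vector of $S\cap S'$, again a contradiction. Finally, any two points of $\mathcal O$ can be changed into a common generic point, one component at a time, without leaving $\mathcal O$.

(III) Let $\lambda$ be this constant and take $\lambda'\ne\lambda$. Apply Lemma \ref{Lrado} to $U_1,\dots,U_m$ and $e-1$ copies of $F_{\lambda'}R$, modulo $F_\lambda R$. By (\ref{hall}), the space
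$$
F_\lambda R+\langle u_1,\dots,u_m,F_{\lambda'}w_1,\dots,F_{\lambda'}w_{e-1}\rangle
$$
has dimension at least $m+2e-1$ for generic $\xi$. It is contained in $S(\xi)$, which is impossible. This proves sufficiency for infinite fields.

The exterior product of (\ref{list}) is linear in each $u_j$ and homogeneous quadratic in each $w_l$. A quadratic form that vanishes on a basis and on its pairwise sums is zero. The arguments can therefore be replaced, one at a time, by vectors of the prescribed kind.

Now let $\F$ be finite, and extend scalars to its algebraic closure. A parameter $\lambda\notin\PP^1(\F)$ has a conjugate $\lambda'\ne\lambda$. The spaces $U_J+F_\lambda R$ and $U_J+F_{\lambda'}R$ have equal dimension, their sum is $U_J+E$, and both contain $U_J$. Hence
$$
2\dim(U_J+F_\lambda R)\ge\dim(U_J+E)+\dim U_J\ge2|J|+2e .
$$
So (\ref{hall}) holds over the closure, and the preceding paragraph gives vectors defined over $\F$. \epf

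\section{Rank optimization of three functions under upper bounds}

In this section we solve (\ref{ple}); the result is also a step in the solution of (\ref{peq}). From now on $\{i,j,k\}=\{1,2,3\}$, and a formula containing these indices is asserted for all their orderings.

Let $V=\F^q\oplus\F^p$, let $\pi:V\to\F^q$ be the projection, and put $N=\ker\pi$. The complements of $N$ in $V$ are the graphs $W=\{(x,Xx):x\in\F^q\}$ of the $p\times q$ matrices. Define
\begin{equation}
L_i=\{(C_iv,\,y):A_iv+B_iy=0\}\subseteq V,\qquad h_i=r\begin{bmatrix}A_i\\ C_i\end{bmatrix}.
\end{equation}
The map $v\mapsto(C_iv,XC_iv)$ sends $\ker\phi_i(X)$ onto $W\cap L_i$, and its kernel is $\ker A_i\cap\ker C_i$. Therefore
\begin{equation}
r[\phi_i(X)]=h_i-\dim(W\cap L_i).\label{dict}
\end{equation}
Put
\begin{gather*}
L_{ij}=L_i\cap L_j,\qquad L_{123}=L_1\cap L_2\cap L_3,\qquad L=L_1+L_2+L_3,\\
K_i=L_i\cap(L_j+L_k),\qquad P=K_1+K_2+K_3,\qquad Z=L_{12}+L_{13}+L_{23},\\
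R=\{(v_1,v_2)\in L_1\times L_2:v_1+v_2\in L_3\},\qquad K(\lambda)=\{\lambda_1v_1+\lambda_2v_2:(v_1,v_2)\in R\}.
\end{gather*}
The parameters $\lambda=(1:0),(0:1),(1:1)$ give $K_1,K_2,K_3$. We use the following immediate facts. If $\lambda\ne\lambda'$, then $K(\lambda)+K(\lambda')=P$. We have $L_{jk}\subseteq K(\lambda)$ whenever $\lambda$ is not the parameter of $K_i$. Also $Z\subseteq P\subseteq L_j+L_k$ and $L_i+Z=L_i+L_{jk}$.

For $U\subseteq V$ write $\rho(U)=\dim\pi U$. Put $c=\rho(L_{123})$ and
\begin{align}
\alpha_i&=\rho(L_j+L_k)+\rho(L_{jk}),\label{alpha}\\
\beta_i&=\rho(L)+c+\min\big\{\rho(L_i+P)+\rho(L_{ij}+L_{ik}),\ \ \rho(L_i+Z)+\rho(K_i)\big\},\\
\sigma&=\rho(L)+c+\min\Big\{\Big\lfloor\frac{\rho(P)+\rho(Z)}2\Big\rfloor,\ \ \min_{\lambda\in\PP^1(\F)}\rho(K(\lambda)+Z)\Big\}.\label{sigma}
\end{align}
Each subspace above, and its projection, has the form $\{Q\xi:Q'\xi=0\}$ for block matrices $Q,Q'$ built from the data. Its dimension is $r\big[\begin{smallmatrix}Q\\ Q'\end{smallmatrix}\big]-r(Q')$.

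\begin{theorem}\label{Tle}
Let $\F$ be any field, let $t_i\le h_i$ be integers, and put $d_i=h_i-t_i$. There exists $X$ with $r[\phi_i(X)]\le t_i$ for $i=1,2,3$ if and only if
\begin{equation}
d_i\le\rho(L_i),\qquad d_j+d_k\le\alpha_i,\qquad 2d_i+d_j+d_k\le\beta_i,\qquad d_1+d_2+d_3\le\sigma.\label{ten}
\end{equation}
\end{theorem}

\pf \emph{Necessity.} Let $W$ be the graph of $X$. All subspaces in (\ref{alpha})--(\ref{sigma}) are monotone in $(L_1,L_2,L_3)$, and $\pi$ is injective on $W$. Replacing $L_i$ by $W\cap L_i$, it suffices to prove (\ref{ten}) when $\rho=\dim$ and $d_i=\dim L_i$. The first two inequalities are then equalities. In the other two, treat each term of each minimum separately and omit the integer part. Both sides are then additive over direct sums.

A space with three distinguished subspaces is a direct sum of one-dimensional systems and of planes with three distinct lines \cite{Br}. Up to interchanging $2$ and $3$, the summands with $L\ne0$ have the following dimensions; the last row is the plane.
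$$
\begin{array}{c|ccccccccc}
(d_1,d_2,d_3)&L&L_{123}&L_1+P&L_{12}+L_{13}&L_1+Z&K_1&P&Z&K(\lambda)+Z\\ \hline
(1,0,0)&1&0&1&0&1&0&0&0&0\\
(0,1,0)&1&0&0&0&0&0&0&0&0\\
(1,1,0)&1&0&1&1&1&1&1&1&1\\
(0,1,1)&1&0&1&0&1&0&1&1&1\\
(1,1,1)&1&1&1&1&1&1&1&1&1\\
(1,1,1)&2&0&2&0&1&1&2&0&1
\end{array}
$$
In every row the required inequalities hold with equality.

\smallskip
\emph{Sufficiency.} It is enough to find a subspace $W_0$ on which $\pi$ is injective and with $\dim(W_0\cap L_i)\ge d_i$, since $W_0$ extends to a complement of $N$.

(I) \emph{Reduction to $c=0$.} Compose $\pi$ with the quotient map by $\pi L_{123}$, redefine $\rho$ accordingly, and replace $d_i$ by $\max\{d_i-c,0\}$. A solution of the new problem, together with $c$ vectors of $L_{123}$ whose original projections are independent, solves the old one. If all the original $d_i$ are at least $c$, then (\ref{ten}) is preserved, because all subspaces occurring in it contain $L_{123}$.

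Otherwise the new $d_3$, say, is zero, and we still have $d_1\le\rho(L_1)$, $d_2\le\rho(L_2)$ and $d_1+d_2\le\alpha_3$. Put $a=\max\{0,d_1+d_2-\rho(L_1+L_2)\}$. Lemma \ref{Lrado} gives $a$ vectors in $L_{12}$, $d_1-a$ in $L_1$ and $d_2-a$ in $L_2$ with independent projections, which settles this case. So we may assume (\ref{ten}) with $c=0$.

(II) \emph{An integer system.} We build $W_0$ from $e$ pairs in $R$, from $b_i$ vectors in $L_{jk}$, and from
$$
a_i=d_i-e-b_j-b_k
$$
vectors in $L_i$. If all these vectors have independent projections, then $W_0$ is as required, since a pair $(v_1,v_2)$ supplies $v_1\in L_1$, $v_2\in L_2$ and $v_1+v_2\in L_3$.

Write $d=d_1+d_2+d_3$, $b=b_1+b_2+b_3$, and $Z_I=\sum_{i\in I}L_{jk}$ for $I\subseteq\{1,2,3\}$. Attach a load to each of the following formal expressions:
$$
\begin{array}{c|cccccccc}
U&Z_I&K_i&K(\lambda)+Z&P&L_i+Z&L_i+P&L_j+L_k&L\\ \hline
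\text{load}&\sum_{i\in I}b_i&e+b_j+b_k&e+b&2e+b&d_i+b_i&d_i+b_i+e&d_j+d_k-b_i&d-b-e
\end{array}
$$
Define the \emph{slack} $s(U)$ to be $\rho(U)$ minus the load. The expression $K_i+Z$ is a case of $K(\lambda)+Z$, and $Z=Z_{\{1,2,3\}}$.

Suppose that $e$, the $b_i$, the $a_i$ and all slacks are nonnegative. Apply Lemma \ref{Lpencil} to $a_i$ copies of $\pi L_i$, $b_i$ copies of $\pi L_{jk}$, and the maps $F_1(v_1,v_2)=\pi v_1$, $F_2(v_1,v_2)=\pi v_2$. We check (\ref{hall}) according to which of the $L_i$ are represented in $J$.
\begin{itemize}
\item If all three are, use $s(L)\ge0$. If just $L_j$ and $L_k$ are, use $s(L_j+L_k)\ge0$.
\item Suppose just $L_i$ is. If the sum includes $E$, or $F_\lambda R$ with $\lambda$ not the parameter of $K_i$, use $s(L_i+P)\ge0$. Otherwise use $s(L_i+Z)\ge0$ when $L_{jk}$ is represented, and $d_i\le\rho(L_i)$ when it is not.
\item If none is, the three inequalities follow from $s(Z_I)\ge0$, $s(K(\lambda)+Z)\ge0$ and $s(P)\ge0$. The exception is that $\lambda$ is the parameter of $K_i$ and $L_{jk}$ is not represented; then use $s(K_i)\ge0$.
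\end{itemize}
So it remains to find such integers $b_1,b_2,b_3,e$.

Put $\delta=-s(L)$. For all values of these integers, (\ref{ten}) gives
\begin{align}
s(K(\lambda)+Z)&\ge\delta,\tag{H1}\\
s(P)+s(Z)&\ge2\delta,\tag{H2}\\
s(L_i+P)+s(Z_{\{j,k\}})&\ge\delta,\tag{H3}\\
s(L_i+Z)+s(K_i)&\ge\delta.\tag{H4}
\end{align}
The function $\rho$ is monotone and satisfies $\rho(U)+\rho(U')\ge\rho(U+U')+\rho(U\cap U')$. This gives the following inequalities, in each of which the total loads on the two sides agree:
\begin{align}
s(Z_I)+s(Z_{I'})&\ge s(Z_{I\cup I'})+s(Z_{I\cap I'}),\tag{S1}\\
s(L_i+Z)+s(L_j+Z)&\ge s(L_i+L_j)+s(Z),\tag{S2}\\
s(L_i+Z)+s(L_j+P)&\ge s(L_i+L_j)+s(K_i+Z),\tag{S3}\\
s(L_i+P)+s(L_j+P)&\ge s(L_i+L_j)+s(P),\tag{S4}\\
s(L_i+Z)+s(K_j)&\ge s(L_i+P)+s(Z_{\{i,k\}}),\tag{S5}\\
s(L_i+Z)+s(P)&\ge s(L_i+P)+s(K_i+Z),\tag{S6}\\
s(K_i)+s(Z)&\ge s(K_i+Z)+s(Z_{\{j,k\}}),\tag{S7}\\
s(L_i+P)+s(L_j+L_k)&\ge s(L)+s(P),\tag{S8}\\
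s(L_i+L_j)+s(L_i+L_k)&\ge s(L)+s(L_i+P),\tag{S9}\\
s(L_i+Z)+s(L_j+L_k)&\ge s(L)+s(K_i+Z).\tag{S10}
\end{align}
Call a nonnegative integer point $(b_1,b_2,b_3,e)$ \emph{feasible} if the $a_i$ and all slacks except possibly $s(L)$ are nonnegative. We need a feasible point with $\delta\le0$. When $e=0$, monotonicity shows that only the $a_i$ and the slacks of $Z_I$, $L_i+Z$ and $L_j+L_k$ have to be checked.

(III) \emph{A feasible point exists.} Take $e=0$ and $b_i=\max\{0,d_j+d_k-\rho(L_j+L_k)\}$. Then $s(L_j+L_k)\ge0$, with equality if $b_i>0$.

To prove $s(Z_I)\ge0$, we may assume that $b_i>0$ for all $i\in I$. For $I=\{i\}$, use $d_j+d_k\le\alpha_i$. If $j,k\in I$, then (S9) gives $s(L_i+P)\le\delta$, and (H3) gives $s(Z_{\{j,k\}})\ge0$. If also $i\in I$, then (S8) gives $s(P)\le2\delta$, and (H2) gives $s(Z)\ge0$.

The inequality $s(L_i+Z)\ge0$ follows from $d_i\le\rho(L_i)$ if $b_i=0$, and from (S10) and (H1) if $b_i>0$. Finally, $a_i=d_i$ if $b_j=b_k=0$, and $a_i=\rho(L_i+L_j)-d_j\ge0$ if $b_j=0<b_k$. If both are positive, then
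$$
a_i=\rho(L_i+L_j)+\rho(L_i+L_k)-d\ge\rho(L)+\rho(P)-d\ge\sigma-d\ge0 .
$$

(IV) \emph{An optimal feasible point has $\delta\le0$.} Choose a feasible point with $b+e$ maximal and, subject to this, with $e$ minimal. Suppose $\delta\ge1$. Then
\begin{equation}
a_i=\rho(L)-\rho(L_j+L_k)+\delta+s(L_j+L_k)\ge1+s(L_j+L_k).\label{ai}
\end{equation}

Increase $b_i$ by one and, if $e>0$, decrease $e$ by one. By our choice the new point is not feasible. The only constraints that need checking are those for $L_i+Z$ and for $Z_I$ with $i\in I$. So for each $i$, one of these slacks is zero at the chosen point. By (S1) there is a largest $I$ with $s(Z_I)=0$, and by (S2) it cannot omit two indices. After renumbering,
\begin{equation}
s(Z_{\{2,3\}})=s(L_1+Z)=0\qquad\text{or}\qquad s(Z)=0.\label{cases}
\end{equation}
Increasing $e$ alone by one also destroys feasibility. In view of (\ref{ai}) and (H1),
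\begin{equation}
s(P)\le1,\quad\text{or some } s(K_i)=0,\quad\text{or some } s(L_i+P)=0.\label{block}
\end{equation}

In the first case of (\ref{cases}), (H3) and (H4) give $s(L_1+P)\ge1$ and $s(K_1)\ge1$. For $j=2,3$, (S3) and (H1) give $s(L_j+P)\ge1$, and (S5) gives $s(K_j)\ge1$. By (S6) and (H1), $s(P)\ge2$. This contradicts (\ref{block}).

In the second case, (H2) gives $s(P)\ge2\delta$, while (S7) and (H1) give $s(K_i)\ge1+s(Z_{\{j,k\}})$. By (\ref{block}) we may assume $s(L_1+P)=0$. Then (H3) gives $s(Z_{\{2,3\}})\ge1$. Hence $s(K_1)\ge2$, and $b_1\ge1$ because $s(Z)=0$. By (S1) we may assume $s(Z_{\{2\}})\ge1$. From (S3), (S4), (S8) and (\ref{ai}), in this order, we get
$$
s(L_2+Z)\ge1,\qquad s(L_2+P),\ s(L_3+P)\ge2,\qquad s(L_2+L_3)\ge1,\qquad a_1\ge2 .
$$
Pass to $(b_1-1,\,b_2+1,\,b_3,\,e+1)$. This lowers $a_1$ and the slacks of $K_1$, $P$ and $L_2+P$ by two. It lowers $a_3$ and the slacks of
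$$
Z_{\{2\}},\quad Z_{\{2,3\}},\quad K_3,\quad K(\lambda)+Z,\quad L_2+Z,\quad L_3+P,\quad L_2+L_3
$$
by one. No other $a_i$ or slack decreases. The new point is feasible and has a larger $b+e$, a contradiction. \epf

\section{Rank optimization of $A+BXC$ when two ranks are fixed}

For exact ranks we also need the dimensions $\ell_i,\ell_{ij},\ell_{123},\ell$ of $L_i,L_{ij},L_{123},L$. Define
\begin{align}
\theta_i&=\min\{\rho(L_j+L_k)+\ell_{jk}-\ell_{123},\ \ \rho(L_{jk})+\ell-\ell_i\},\\
\omega_i&=\ell-\ell_i+\ell_{jk}-\ell_{123}.
\end{align}
Call $(d_1,d_2,d_3)$ \emph{attained} if $d_i=\dim(W\cap L_i)$ for some complement $W$ of $N$.

\begin{lemma}\label{Lline}
Let $|\F|\ge4$, and let $d_1,d_2,d_3$ be integers. The integers $z$ for which $(d_1,d_2,z)$ is attained form an interval, possibly empty. This interval contains a number $z\le d_3$ if and only if
\begin{equation}
\begin{gathered}
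d_i\ge\max\{0,\ell_i-p\}\quad(i=1,2,3),\\
d_i\le\rho(L_i),\qquad d_i-d_j\le\ell_i-\ell_{ij}\quad(i=1,2;\ j\ne i),
\end{gathered}\label{free}
\end{equation}
and
\begin{equation}
d_1+d_2\le\alpha_3,\qquad d_1+d_2-d_3\le\theta_3,\qquad d_1+d_2-2d_3\le\omega_3.\label{elim}
\end{equation}
\end{lemma}

\pf For an integer $a$, consider the list $\mathcal U_a$ consisting of
$$
a\ \text{copies of }L_{12},\qquad d_1-a\ \text{of }L_1,\qquad d_2-a\ \text{of }L_2,\qquad q-d_1-d_2+a\ \text{of }V,
$$
provided these numbers are nonnegative. Write $(U:S)=\dim((U+S)/S)$. By Lemma \ref{Lrado}, the minimum of $\nu_S$ on tuples from $\mathcal U_a$ is
\begin{align*}
f_S(a)=\max\{&0,\ a-(L_{12}:S),\ d_1-(L_1:S),\ d_2-(L_2:S),\\
&d_1+d_2-a-(L_1+L_2:S),\ q-(V:S)\}.
\end{align*}
Call $a$ \emph{admissible} if the list is defined, $f_N(a)=0$, $f_{L_1}(a)\le d_1$ and $f_{L_2}(a)\le d_2$. The admissible integers form an interval. Since $|f_{L_3}(a+1)-f_{L_3}(a)|\le1$, their images under $f_{L_3}$ also form an interval.

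A tuple from $\mathcal U_a$ with $\nu_N=0$ is a basis of a complement of $N$, and it has $\nu_{L_i}\ge d_i$ for $i=1,2$. So Lemma \ref{Lchain}, applied to $N,L_1,L_2,L_3$, shows that $(d_1,d_2,f_{L_3}(a))$ is attained for each admissible $a$. Conversely, let $W$ attain $(d_1,d_2,z)$ and put $a=\dim(W\cap L_{12})$. Then $W$ has a basis from $\mathcal U_a$, so $a$ is admissible and $f_{L_3}(a)\le z$. Starting Lemma \ref{Lchain} at this basis, we attain $(d_1,d_2,z')$ for all $z'$ with $f_{L_3}(a)\le z'\le z$. This proves the first assertion.

It also shows that some $z\le d_3$ occurs exactly when $f_{L_3}(a)\le d_3$ for an admissible $a$. When written out, the conditions not involving $a$ are (\ref{free}), and the others are
\begin{align*}
a&\ge\max\{0,\ d_1+d_2-\rho(L_1+L_2),\ d_1-\ell_1+\ell_{12},\ d_2-\ell_2+\ell_{12},\ d_1+d_2-d_3-\ell+\ell_3\},\\
a&\le\min\{d_1,\ d_2,\ \rho(L_{12}),\ d_3+\ell_{12}-\ell_{123}\}.
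\end{align*}
Comparing the second and fifth lower bounds with the last two upper bounds gives (\ref{elim}). All other comparisons follow from (\ref{free}), because for $i=1,2$ we have
$$
\rho(L_i)\le\rho(L_1+L_2),\qquad \rho(L_i)\le\rho(L_{12})+\ell_i-\ell_{12},\qquad \ell_i-\ell_{i3}\le\min\{\ell_i-\ell_{123},\ \ell-\ell_3\}.
$$
This completes the proof. \epf

We can now prove the main result.

\begin{theorem}\label{Teq}
Let $|\F|\ge4$, let $\phi_i$ be as in {\rm(\ref{phi})}, let $t_1,t_2,t_3$ be integers, and put $d_i=h_i-t_i$. There exists $X\in\F^{p\times q}$ with $r[\phi_i(X)]=t_i$ for $i=1,2,3$ if and only if
\begin{equation}
\begin{aligned}
\max\{0,\ell_i-p\}\le d_i&\le\rho(L_i),&\qquad d_i-d_j&\le\ell_i-\ell_{ij},\\
d_j+d_k&\le\alpha_i,& d_j+d_k-d_i&\le\theta_i,\\
2d_i+d_j+d_k&\le\beta_i,& d_j+d_k-2d_i&\le\omega_i,\\
d_1+d_2+d_3&\le\sigma.
\end{aligned}\label{all}
\end{equation}
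The statement is false for the fields with two and three elements.
\end{theorem}

\pf Necessity follows from (\ref{dict}), Theorem \ref{Tle} and Lemma \ref{Lline}. Assume (\ref{all}). By Theorem \ref{Tle} there is an attained triple with $d_i'\ge d_i$ for all $i$. Choose one with least sum, attained by $W$. If $d_i'>d_i$ for just one index, then Lemma \ref{Lline} shows that $(d_1,d_2,d_3)$ is attained.

Suppose instead that $d_1'>d_1$ and $d_2'>d_2$, say. The space $W$ has a basis from the list consisting of $d_3$ copies of $L_3$ and $q-d_3$ copies of $V$. Start Lemma \ref{Lchain} at this basis. Every tuple in the resulting sequence spans a complement of $N$ and has $\nu_{L_3}\ge d_3$. For the last tuple, Lemma \ref{Lrado} and (\ref{all}) give
$$
\nu_{L_1}=\max\{0,\ d_3-\ell_3+\ell_{13},\ \ell_1-p\}\le d_1<d_1'.
$$
So the attained triple changes at some step. At the first such step no coordinate increases, and none drops by more than one. The new triple still dominates $(d_1,d_2,d_3)$ and has a smaller sum, a contradiction.

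If $|\F|\le3$, take $p=q=1$ and $\phi_i(X)=A_i-X$, where $A_1,A_2,A_3$ exhaust $\F$. The ranks $(1,1,1)$ occur over the algebraic closure, so they satisfy (\ref{all}). They do not occur over $\F$. \epf

Solving (\ref{all}) for $d_3$ gives the extension of (\ref{tmax}) and (\ref{tmin}).

\begin{corollary}
Let $|\F|\ge4$, and assume that $\mathcal S=\{X: r[\phi_1(X)]=h_1-d_1,\ r[\phi_2(X)]=h_2-d_2\}$ is nonempty. Then
\begin{align}
\max_{X\in\mathcal S}r[\phi_3(X)]=h_3-\max_{i=1,2}\max\Big\{&0,\ \ell_3-p,\ d_i-\ell_i+\ell_{i3},\ d_1+d_2-\theta_3,\ \Big\lceil\frac{d_1+d_2-\omega_3}2\Big\rceil\Big\},\\
\min_{X\in\mathcal S}r[\phi_3(X)]=h_3-\min_{\{i,j\}=\{1,2\}}\min\Big\{&\rho(L_3),\ \alpha_i-d_j,\ \beta_i-2d_i-d_j,\ \Big\lfloor\frac{\beta_3-d_1-d_2}2\Big\rfloor,\ \sigma-d_1-d_2,\nonumber\\
&d_i+\ell_3-\ell_{i3},\ \theta_i+d_i-d_j,\ \omega_i+2d_i-d_j\Big\},
\end{align}
and every integer between these values is the rank of $\phi_3(X)$ for some $X\in\mathcal S$.
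\end{corollary}

Taking $d_3$ large in Lemma \ref{Lline} shows that $\mathcal S$ is nonempty exactly when the inequalities in (\ref{all}) that do not contain $d_3$ hold. For $\phi_1(X)=A+BXC$ and $\phi_2(X)=X$ we have
\begin{gather*}
h_1=r(H),\qquad h_2=\ell_2=\rho(L_2)=q,\qquad \ell_1=p+r(H)-r(G),\\
\rho(L_1)=r(M)-r(G),\qquad \ell_{12}=\rho(L_{12})=r(H)-r(A).
\end{gather*}
These inequalities then give exactly (\ref{tmax}) and (\ref{tmin}).

\begin{corollary}\label{Calg}
For rational data, the constants in {\rm(\ref{all})} are the same over all fields of characteristic zero, and they can be computed in polynomial time. If {\rm(\ref{ple})} is solvable, a rational solution can be found in deterministic polynomial time.
\end{corollary}

\pf Only $\sigma$ needs more than Gaussian elimination. The number $\rho(K(\lambda)+Z)-\rho(Z)$ is the rank of a pencil with rational coefficients. It falls below its generic value only at roots of a nonzero minor of the largest possible order. At an irrational root, the conjugation argument of Lemma \ref{Lpencil} gives $2\rho(K(\lambda)+Z)\ge\rho(P)+\rho(Z)$, so this root does not affect $\sigma$. The rational roots can be found in polynomial time.

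To construct $X$, follow the proof of Theorem \ref{Tle}, finding $b_1,b_2,b_3,e\le q$ by enumeration. Choose the vectors and pairs one at a time from the finite lists in Lemma \ref{Lpencil}. Accept a choice if it preserves independence and (\ref{hall}) holds for the remaining problem modulo the vectors chosen. The lemma guarantees an acceptable choice at each stage. The $U_j$ are copies of six subspaces, and it suffices to test sets $J$ containing all or none of the remaining copies of each. Thus every test involves at most $2^6$ pencils. \epf

\section{Matrices at prescribed rank distances from three given matrices}

For $\phi_i(X)=A_i-X$ the constants are ranks of small block matrices. Let $A_1,A_2,A_3\in\F^{p\times q}$, and define
\begin{gather*}
D_1=A_2-A_3,\qquad D_2=A_3-A_1,\qquad D_3=A_1-A_2,\qquad r_i=r(D_i),\qquad \kappa_i=r\begin{bmatrix}D_j&D_i\\ D_i&0\end{bmatrix},\\
g=r[\,D_1,\ D_2\,],\qquad h=r\begin{bmatrix}D_1\\ D_2\end{bmatrix},\qquad
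\gamma=r\begin{bmatrix}D_1&D_2&0\\ 0&D_1&D_2\end{bmatrix},\qquad
\eta=r\begin{bmatrix}D_1&0\\ D_2&D_1\\ 0&D_2\end{bmatrix}.
\end{gather*}
Since $D_1+D_2+D_3=0$, the number $\kappa_i$ does not depend on the choice of $j\ne i$. Put
\begin{equation}
\mu=g+h-\min\Big\{\Big\lfloor\frac{\gamma+\eta-r_1-r_2-r_3}2\Big\rfloor,\ \ \min_i(\kappa_i-r_i),\ \ \min_{\tau\in\F\setminus\{0,1\}}r(\tau D_1+D_2)\Big\},\label{mu}
\end{equation}
where the last term is omitted if $|\F|=2$.

\begin{theorem}\label{Tmed}
Let $\F$ be any field.
\begin{enumerate}
\item[{\rm(a)}] The least sum of the three rank distances is
$$
\min_{X\in\F^{p\times q}}\big\{r(A_1-X)+r(A_2-X)+r(A_3-X)\big\}=\mu .
$$
For rational matrices a minimizer can be found in polynomial time.
\item[{\rm(b)}] For integers $0\le t_i\le q$, there exists $X$ with $r(A_i-X)\le t_i$ for all $i$ if and only if
\begin{equation}
t_j+t_k\ge r_i,\qquad t_1+t_2+t_3\ge\mu.\label{balls}
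\end{equation}
\item[{\rm(c)}] Let $|\F|\ge4$. For integers $0\le t_i\le\min\{p,q\}$, there exists $X$ with $r(A_i-X)=t_i$ for all $i$ if and only if {\rm(\ref{balls})} holds and
$$
|t_j-t_k|\le r_i,\qquad t_i-t_j-t_k\le\min\{g,h\}-r_i,\qquad 2t_i-t_j-t_k\le g+h-r_i .
$$
\end{enumerate}
\end{theorem}

\pf Here $L_i$ is the graph of $A_i$. Hence
$$
h_i=\ell_i=\rho(L_i)=q,\qquad \ell_{jk}=\rho(L_{jk})=q-r_i,\qquad \ell_{123}=c=q-h,\qquad \ell=q+g .
$$
It follows that $\alpha_i=2q-r_i$, $\theta_i=q-r_i+\min\{g,h\}$ and $\omega_i=g+h-r_i$. Also $\rho(K_i)\ge\rho(L_{ij}+L_{ik})=q-r_j-r_k+h$. Thus $\beta_i=\alpha_j+\alpha_k$, and the inequalities containing $\beta_i$ are redundant.

We next compute $\sigma$. Identify $R$ with $\{(x_1,x_2):D_2x_1=D_1x_2\}$, which has dimension $2q-g$. On it, the map $(x_1,x_2)\mapsto\tau x_1+x_2$ has kernel isomorphic to $\ker(\tau D_1+D_2)$, and the map $(x_1,x_2)\mapsto x_1$ has kernel isomorphic to $\ker D_1$. Therefore
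$$
\rho(K(\tau:1))=q-g+r(\tau D_1+D_2),\qquad \rho(K_i)=q-g+r_i .
$$
For $\tau\ne0,1$ the space $K(\tau:1)$ contains $Z$. The space $\pi K_i\cap\ker D_i$ is the projection, to the first block, of the kernel of the matrix defining $\kappa_i$. Its dimension is $q-\kappa_i+r_i$. Since $\pi(K_i+Z)=\pi K_i+\ker D_i$, we obtain
$$
\rho(K_i+Z)=q-g+\kappa_i-r_i .
$$
Similarly, $\pi K_1\cap\pi K_2$ is the projection, to the middle block, of the kernel of the matrix defining $\gamma$. Its dimension is $q-\gamma+r_1+r_2$, whence $\rho(P)=q-2g+\gamma$. Finally, the relations $z_1+z_2+z_3=0$ with $z_i\in\ker D_i$ correspond to the vectors $(z_1,z_2)$ in the kernel of the matrix defining $\eta$. Hence $\rho(Z)=q-r_1-r_2-r_3+\eta$. Substitution in (\ref{sigma}) gives $\sigma=3q-\mu$. With $d_i=q-t_i$, parts (b) and (c) are now Theorems \ref{Tle} and \ref{Teq}.

By (b), $\mu$ is a lower bound in (a); in particular $\mu\le3q$. Since $\gamma\le2g$ and $\eta\le2h$, we have $\mu\ge\lceil(r_1+r_2+r_3)/2\rceil$. The numbers $t_i=(r_j+r_k-r_i)/2$ lie in $[0,q]$ and satisfy $t_j+t_k=r_i$. If they are not integers, round two of them up and one down. Then increase them within $[0,q]$ until their sum is $\mu$. Part (b) gives a minimizer, and Corollary \ref{Calg} constructs it. \epf

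The number $\mu$ can exceed the bound $(r_1+r_2+r_3)/2$ given by the triangle inequality. For the rational matrices $0,I_n,2I_n$ that bound is $3n/2$, whereas the last term of (\ref{mu}) vanishes and $\mu=2n$.

\section{Rank optimization of four functions}

\begin{theorem}\label{Thard}
Let $\F$ have characteristic zero. Given integer matrices $A_1,\dots,A_4$ of order $2n$, it is NP-hard to decide whether some $X$ over $\F$ satisfies $r(A_i-X)=n$ for $i=1,\dots,4$. The same is true for the conditions $r(A_i-X)\le n$, and for the condition $\sum_{i=1}^4r(A_i-X)\le4n$.
\end{theorem}

\pf (I) Let $S$ and $T$ be rational matrices of order $2n$ such that $T$, $T-I$, $S$, $S-I$ and $S-T$ are nonsingular. Put
\begin{equation}
A_1=0,\qquad A_2=S^{-1},\qquad A_3=(S-I)^{-1},\qquad A_4=(S-T)^{-1}.\label{four}
\end{equation}
We claim that each of the three conditions is solvable if and only if there is a subspace $U$ with
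\begin{equation}
TU=U,\qquad U\oplus SU=\F^{2n}.\label{inv}
\end{equation}
The automorphism $(x,y)\mapsto(y,Sy-x)$ of $V$ takes $N$ to the graph of $S$. It takes the graphs of $A_1,\dots,A_4$ to $0\oplus\F^{2n}$ and the graphs of $0$, $I$ and $T$. These four subspaces are pairwise complementary.

Suppose $\sum_i r(A_i-X)\le4n$, and let $W$ be the image of the graph of $X$. The four intersection dimensions have sum at least $4n$, while any two have sum at most $2n$. So all are equal to $n$. The first two intersections give $W=U\oplus U'$ with $\dim U=\dim U'=n$. The third gives $U'=U$, and the fourth gives $TU=U$. Since $W$ meets the graph of $S$ trivially, $U\cap SU=0$. Conversely, if (\ref{inv}) holds, then $W=U\oplus U$ yields an $X$ for which all four ranks are $n$.

(II) It is NP-complete to decide whether Boolean variables can be assigned so that each of a given list of triples, with repetitions allowed, contains both values \cite{Sc}. Add a fresh variable to each triple. The question becomes whether exactly two entries of each quadruple can be made true.

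For each variable $z$, take basis vectors $z^-,z^+,\bar z^-,\bar z^+$ and one further basis vector for each occurrence of $z$. Their total number is even; call it $2n$. Arrange them in the chains
$$
(z^-,\ \text{the occurrences of }z,\ z^+),\qquad(\bar z^-,\ \bar z^+).
$$
Let $T$ act as one upper triangular Jordan block on each chain, with distinct eigenvalues $2,3,\dots$ on distinct chains. The $T$-invariant subspaces are precisely the spans of sets $J$ that are unions of initial segments of chains.

Also partition the basis into groups: the pairs $\{z^-,\bar z^-\}$, the pairs $\{z^+,\bar z^+\}$, and the four occurrences in each quadruple. Let $S_0$ be block diagonal, with a Hilbert matrix of order $2$ or $4$ on each group. All minors of a Hilbert matrix are nonzero. Hence the span $U$ of $J$ satisfies $U\oplus S_0U=\F^{2n}$ exactly when $J$ contains half of every group. Put $S=\tau S_0$, where $\tau\in\{1,\dots,4n+1\}$ is chosen so that $\det(\tau S_0-I)\det(\tau S_0-T)\ne0$.

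Suppose that $J$ gives a solution of (\ref{inv}). If $z^-\in J$, then $\bar z^-\notin J$, so $\bar z^+\notin J$, so $z^+\in J$. Thus all occurrences of $z$ lie in $J$. If $z^-\notin J$, none does. Declaring $z$ true when $z^-\in J$ therefore makes exactly two entries of each quadruple true. Conversely, given such an assignment, take the first chain of each true variable and the second chain of each false variable. Their span solves (\ref{inv}).

The matrices (\ref{four}) are computable in polynomial time, and multiplication by a common denominator makes them integral. \epf

\section{Concluding remarks}

The simultaneous ranks of three functions $A_i+B_iXC_i$ are described by a fixed list of linear inequalities, whatever the sizes of the matrices. For rational data the list can be evaluated in polynomial time, and three is the largest number of functions for which such a description can exist unless ${\rm P}={\rm NP}$.

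Two questions are not settled here. Over the fields with two and three elements, Theorem \ref{Tle} and the median formula hold, but we have not determined which solutions of (\ref{all}) fail to occur as exact ranks. Also, our variable matrix is unrestricted. The results do not cover Hermitian $X$, or the version of the median problem in \cite{CZM,MC} in which $X$ must be a symmetric permutation matrix.

\end{document}
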